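# Bounded Static Regret for Online Topology Identification from Vector Autoregressive Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse vector autoregressive (VAR) models are widely used to learn directed dependencies from streaming data. For an exponentially weighted group-lasso criterion, Zaman, Lopez-Ramos, Romero, and Beferull-Lozano proved that their algorithm TIRSO has static regret $O(\log T)$, the usual rate for strongly convex losses. This paper removes the logarithm. Under the same assumptions, and at the same order of cost per update, the proposed algorithm has static regret bounded *independently of $T$* for every model order $P\ge2$. No stochastic model of the data is assumed. The condition on $P$ is sharp: for $P=1$, we prove upper and lower bounds of order $(1-\gamma)^2\log T$, where $\gamma$ is the forgetting factor. The dynamic regret guarantee of TIRSO can be retained simultaneously.

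## I. Introduction

The support of the coefficients of a VAR model defines a directed graph, whose edges show which time series help to predict which others. Group-lasso regression estimates this graph from a batch of data [2]. For streaming data, Zaman et al. [1] proposed TIRSO, which takes one proximal step per sample on an exponentially weighted version of that criterion. Their strongest static guarantee is a regret bound of order $\log T$ [1, Thm. 4]. A later extension treats missing data and studies dynamic regret [3].

To our knowledge, $\log T$ is still the best known rate for this problem. It is the rate of the general methods for strongly convex and composite losses [4]–[6], and it is optimal for general strongly convex losses [7]. Optimistic methods exploit predictable losses [8]–[10]. Under strong convexity they replace $\log T$ by the logarithm of the cumulative gradient variation (see [11]), but that variation can grow linearly here. Online autoregression [12], discounted recursive least squares [13], and the recent dynamic regret methods for curved losses [14], [15] also give bounds that are at least logarithmic against a fixed comparator.

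These analyses do not combine two features of the criterion in [1]. First, the next loss is known in advance up to one scalar, the next sample. Second, that sample becomes an entry of the next regressor. We show that, together, these features prevent logarithmic regret. The results are as follows.

- **(R1)** For $P\ge2$, an explicit algorithm has static regret $O(1)$ under the assumptions of [1, Thm. 4].
- **(R2)** For $P=1$, the factor $(1+\kappa)^2$ that multiplies $\log T$ in [1] is replaced by $(1-\gamma)^2$. Here $\kappa\ge1$ is a condition number.
- **(R3)** For $P=1$, every algorithm has worst-case regret $\Omega((1-\gamma)^2\log T)$.
- **(R4)** A single algorithm attains (R1)–(R2) together with the dynamic regret bound of [1, Thm. 5], up to an additive constant.

Several ingredients are borrowed. The algorithm builds on dual averaging [6], optimistic steps [9], smoothing of a dual potential [16], and the use of the current regressor before predicting [17]. Negative regret terms are exploited in other settings in [18]. A quadratic benefit from averaging losses over a window, analogous to (R2), appears in [19] for a nonconvex notion of regret. The new elements are a correction transverse to the regressor and an inequality linking three consecutive rounds (Lemma 4).

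Sec. II states the problem, Sec. III develops the algorithm, Sec. IV presents the guarantees, and Sec. V concludes. All proofs are in the appendices.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $[x]_+=\max(x,0)$. For $H\succeq0$, write $\langle u,v\rangle_H=u^\top Hv$ and $\|u\|_H^2=\langle u,u\rangle_H$. A vector $a\in\mathbb R^{NP}$ consists of $N$ blocks $a^{(j)}\in\mathbb R^P$.

## II. Preliminaries

### A. Estimation Criterion

Consider $N$ time series $y_j[t]$ and a model of order $P$, and let $d=NP$. The criterion separates across nodes, so fix a node $n$ and write $y_t=y_n[t]$. Time is shifted so that estimation starts at $t=1$. The regressor $g_t\in\mathbb R^d$ has blocks
$$g_t^{(j)}=(y_j[t-1],\dots,y_j[t-P])^\top .$$
For a forgetting factor $\gamma\in(0,1)$ and $\mu=1-\gamma$, let
$$\Phi_t=\gamma\Phi_{t-1}+\mu g_tg_t^\top,\qquad r_t=\gamma r_{t-1}+\mu y_tg_t. \tag{1}$$
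Up to a term independent of $a$, the loss of [1] is
$$f_t(a)=\tfrac12a^\top\Phi_ta-r_t^\top a+\Omega(a),\qquad \Omega(a)=\lambda\sum_{j\ne n}\|a^{(j)}\|, \tag{2}$$
with $\lambda\ge0$. A nonzero block $a^{(j)}$ represents an edge from $j$ to $n$. As in [1], the self-loop is not penalized.

### B. Background on Regret

An online algorithm chooses $a_t$ from the samples with time index less than $t$. It therefore knows $g_t$ and $\Phi_t$, but not $y_t$. Its static regret is
$$R_T=\sum_{t=1}^Tf_t(a_t)-\min_u\sum_{t=1}^Tf_t(u). \tag{3}$$
The static regret defined in [1] is at most $R_T$. The dynamic regret compares $a_t$ with $a_t^\circ=\arg\min f_t$ instead. It is measured against the path length $W_T=\sum_{t=2}^T\|a_t^\circ-a_{t-1}^\circ\|$.

## III. Online Topology Identification with a Transverse Correction

The algorithm uses constants $\beta,L$ with $\beta I\preceq\Phi_t\preceq LI$, and $\kappa=L/\beta$. It is described for samples scaled to $[-1,1]$.

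### A. Smoothed Group Thresholding

Set $\rho_j=\lambda/\beta$ for $j\ne n$, and $\rho_n=0$. The function $U(a)=\frac12\|a\|^2+\Omega(a)/\beta$ has convex conjugate
$$E(z)=\sum_jE_j(\|z^{(j)}\|),\qquad E_j(x)=\tfrac12[\,|x|-\rho_j]_+^2 .$$
The map $\nabla E$ is group soft-thresholding. We smooth it at scale $\delta>0$ by defining
$$\psi_j^\delta(x)=\frac1{2\delta}\int_{-\delta}^{\delta}E_j(x+u)\,du,\qquad \Psi^\delta(z)=\sum_j\psi_j^\delta(\|z^{(j)}\|). \tag{4}$$
The gradient and Hessian of $\Psi^\delta$ have closed forms (Appendix A). The $j$-th block of $\nabla\Psi^\delta(z)$ agrees with soft-thresholding unless $\|z^{(j)}\|$ is within $\delta$ of $\rho_j$. In particular, it vanishes when $\|z^{(j)}\|\le\rho_j-\delta$, so the estimates can be exactly sparse.

### B. The Correction Step

The design is motivated as follows. Dual averaging pays about $\|s_t\|^2/t$ in round $t$, where $s_t$ is a scaled gradient, and these payments sum to $\log T$. However, the component of $s_t$ orthogonal to $g_t$ is known before $y_t$ arrives. Moving against that component produces a gain.

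To deny this gain in consecutive rounds, the data must essentially make either $s_t$ zero or $g_{t+1}$ parallel to $g_t$. For $P\ge2$, the second option forces $y_ty_{t-2}=y_{t-1}^2$, which makes $y_t$ predictable. We therefore use the guess
$$\hat y_t=\begin{cases}0,& P=1\ \text{ or }\ \max(|y_{t-1}|,|y_{t-2}|)<\eta_t,\\ \operatorname{clip}(y_{t-1}^2/y_{t-2}),&\text{otherwise.}\end{cases} \tag{5}$$
Here clip is the projection onto $[-1,1]$, and the second line equals $1$ if $y_{t-2}=0$. An optimistic step of *half* the usual length makes the payment proportional to $(\hat y_t-y_t)\langle s_t,g_t\rangle$, which vanishes under both options.

The parameters are
$$\tau_t=t+\kappa,\qquad \delta_t=\tau_t^{-8/15},\qquad \varepsilon_t=\tau_t^{-4/5},\qquad \eta_t=\tau_t^{-1/35}.$$
Write $\Psi_t=\Psi^{\delta_t}$. Set $\nu=1/2$ if $P\ge2$, and $\nu=1$ if $P=1$.

> **Procedure 1** (node $n$). Set $z_0=0$. For $t=1,2,\dots$:
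>
> 1. Form $g_t$ and $\Phi_t$ by (1), and $\hat y_t$ by (5).
> 2. Set $b_t=\nabla\Psi_t(z_{t-1})$ and $H_t=\nabla^2\Psi_t(z_{t-1})$.
> 3. Set $\hat s_t=z_{t-1}-b_t+(\Phi_tb_t-\gamma r_{t-1}-\mu\hat y_tg_t)/\beta$.
> 4. Set $v_t=\|g_t\|_{H_t}^2\,\hat s_t-\langle g_t,\hat s_t\rangle_{H_t}\,g_t$ and $p_t=\nu\hat s_t/\tau_t+\varepsilon_tv_t$.
> 5. **Output** $a_t=\nabla\Psi_t(z_{t-1}-p_t)$.
> 6. Receive the samples at time $t$ and form $r_t$ by (1).
> 7. Set $s_t=\hat s_t+\mu(\hat y_t-y_t)g_t/\beta$ and $z_t=z_{t-1}-s_t/\tau_t$.

Products with $H_t$ cost $O(d)$ operations, so the product $\Phi_tb_t$ dominates. Processing all nodes takes $O(N^3P^2)$ operations per sample and $O(N^2P^2)$ memory, as for TIRSO. The horizon $T$ is not needed.

## IV. Theoretical Results

We use the assumptions of [1, Thm. 4].

- **A1.** *Bounded samples:* $|y_j[t]|^2\le B_y$ for all $j,t$.
- **A2.** *Persistent excitation:* $\Phi_t\succeq\beta I$ for all $t\ge1$, with $\beta>0$.
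- **A3.** *Bounded curvature:* $\Phi_t\preceq LI$ for all $t\ge1$.

The initial state may be any $\Phi_0\succeq0$ and $r_0$ with $\|r_0\|\le\sqrt d\,B_y$. This includes the initialization $\Phi_0=\sigma^2I$, $r_0=0$ of TIRSO. If $\Phi_0=0$, $r_0=0$, and A2 holds only from a known time $t_1$, one can output zero until then and start Procedure 1 at $t_1$. This adds at most $t_1B_y/2$ to the regret.

Under A1–A3, the bound stated for TIRSO in [1, Thm. 4] is
$$(1+\kappa)^2\,\frac{NPB_y^2}{2\beta}\,(\log T+1)+O(1). \tag{6}$$

For general $B_y$, Procedure 1 is run after dividing the samples by $\sqrt{B_y}$ and $\lambda,\beta,L,\Phi_0,r_0$ by $B_y$. This divides every loss by $B_y$. Define
$$K=2+NP+\frac{L+\lambda}{B_y}+\frac{B_y}{\beta}+\frac1\gamma .$$
Below, $c$ denotes an absolute constant.

### A. Static Regret Analysis

**Theorem 1.** *Let $P\ge2$. Under A1–A3, Procedure 1 satisfies*
$$R_T\le B_yK^{c}\qquad\text{for every }T\ge1 .$$

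*Proof.* See Appendix C. ∎

Thus the growing term in (6) is eliminated. The bound is polynomial in the problem parameters and stays bounded as $\gamma\to1$ or $\lambda\to0$. It does not contradict [7], where the losses can be chosen freely in every round.

**Theorem 2.** *Let $P=1$. Under A1–A3, Procedure 1 satisfies, for every $T\ge1$,*
$$R_T\le(1-\gamma)^2\,\frac{NB_y^2}{2\beta}\,\log(T+1)+B_yK^c .$$

*Proof.* See Appendix B. ∎

For $\gamma=0.99$, the coefficient of $\log T$ is at least $4\cdot10^4$ times smaller than in (6). The next result shows that the logarithm itself must remain when $P=1$.

**Theorem 3.** *Let $P=1$, $N\ge1$, $\lambda>0$, $\gamma\in(0,1)$, $\Phi_0=I$, and $r_0=0$. There is $\beta>0$ with the following property. For every online algorithm and every $T$, some data sequence satisfies A1–A3 with $B_y=1$, $L=N$, and*
$$R_T\ge c_0(1-\gamma)^2\log T-C_\gamma .$$
*Here $c_0>0$ is absolute and $C_\gamma$ depends only on $\gamma$. For randomized algorithms, the bound holds in expectation. If $N=1$, then $\beta$ can be taken absolute. If $\gamma\ge1/2$, it can be taken to depend only on $N$ and $\lambda$.*

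*Proof.* See Appendix D. ∎

Theorem 2 therefore has the optimal dependence on $T$, and its leading coefficient has the optimal order as $\gamma\to1$.

### B. Dynamic Regret Analysis

In [1], the static and dynamic bounds require different step sizes. The standard exponentially weighted average [20] provides both kinds of guarantee at once.

**Corollary 1.** *Under A1–A3, there is an algorithm with the complexity of Procedure 1 that satisfies Theorems 1 and 2, with a larger $c$. Its dynamic regret exceeds that of TIRSO with a given constant step $\alpha\in(0,1/L]$ by at most $B_yK^c$. By [1, Thm. 5], it is therefore $O(1+W_T)$.*

*Proof.* See Appendix E. ∎

**Remark.** The results concern the exponentially weighted loss (2), as does [1, Thm. 4]. No claim of bounded regret is made for the instantaneous prediction error. The constants have not been optimized, and the series in the proof of Theorem 1 converge slowly. At moderate horizons, (6) may be numerically smaller than our bound.

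## V. Conclusions

For the criterion of [1], the growth of the optimal static regret depends on the model order. It is logarithmic for one lag and bounded for two or more. The bounded rate is attained at the computational cost of TIRSO and for every bounded, persistently exciting data sequence. It remains open whether A2 can be dropped, and what the best dependence on $N$, $P$, and $\kappa$ is.

## References

[1] B. Zaman, L. M. Lopez-Ramos, D. Romero, and B. Beferull-Lozano, "Online topology identification from vector autoregressive time series," arXiv:1904.01864.

[2] A. Bolstad, B. Van Veen, and R. Nowak, "Causal network inference via group sparse regularization," *IEEE Trans. Signal Process.*, 2011.

[3] B. Zaman, L. M. Lopez-Ramos, and B. Beferull-Lozano, "Online joint topology identification and signal estimation from streams with missing data," arXiv:2012.05957.

[4] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, 2007.

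[5] J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari, "Composite objective mirror descent," *COLT*, 2010.

[6] L. Xiao, "Dual averaging methods for regularized stochastic learning and online optimization," *JMLR*, 2010.

[7] J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," *COLT*, 2008.

[8] C.-K. Chiang et al., "Online optimization with gradual variations," *COLT*, 2012.

[9] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," *COLT*, 2013.

[10] P. Joulani, A. György, and C. Szepesvári, "A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds," arXiv:1709.02726.

[11] Y. Zhao, Y.-H. Yan, K. Y. Levy, and P. Zhao, "Gradient-variation online adaptivity for accelerated optimization with Hölder smoothness," arXiv:2511.02276.

[12] O. Anava, E. Hazan, S. Mannor, and O. Shamir, "Online learning for time series prediction," *COLT*, 2013.

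[13] J. Yuan and A. Lamperski, "Trading-off static and dynamic regret in online least-squares and beyond," arXiv:1909.03118.

[14] Y.-J. Zhang, P. Zhao, and M. Sugiyama, "Non-stationary online learning for curved losses: Improved dynamic regret via mixability," *ICML*, 2025.

[15] Y. Li et al., "Dimension-optimal dynamic regret in exp-concave online learning," arXiv:2610.20187.

[16] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online linear optimization via smoothing," *COLT*, 2014.

[17] V. Vovk, "Competitive on-line statistics," *Int. Stat. Rev.*, 2001.

[18] D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi, "A regret-variance trade-off in online learning," *NeurIPS*, 2022.

[19] E. Hazan, K. Singh, and C. Zhang, "Efficient regret minimization in non-convex games," *ICML*, 2017.

[20] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge Univ. Press, 2006.

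[21] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

# Supplementary Material

Throughout, $B_y=1$, so $\|g_t\|\le\sqrt d$ and $\|r_t\|\le\sqrt d$. The notation $X\lesssim Y$ means $X\le K^cY$ for an absolute constant $c$.

## Appendix A. Properties of the Iterates

**Lemma 1.** *Let $0<\delta'\le\delta$.*

*(a) $\Psi^\delta$ is convex and $C^2$, with $\nabla\Psi^\delta(0)=0$. Its Hessian is block diagonal, lies between $0$ and $I$, and has $n$-th diagonal block $I$.*

*(b) $E\le\Psi^{\delta'}\le\Psi^\delta\le E+N\delta^2/6$.*

*(c) The vector $z-\nabla\Psi^\delta(z)$ has norm at most $\lambda\sqrt N/\beta$, and its $n$-th block is zero.*

*(d) $\nabla^2\Psi^\delta$ is $(2/\delta)$-Lipschitz.*

*(e) $\|\nabla\Psi^\delta-\nabla\Psi^{\delta'}\|\le\sqrt N(\delta-\delta')$ and $\|\nabla^2\Psi^\delta-\nabla^2\Psi^{\delta'}\|\le(\delta-\delta')/\delta'$.*

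*Proof.* Fix $j$ and write $\psi=\psi_j^\delta$. This function is even, and
$$\psi'(x)=\frac{E_j(x+\delta)-E_j(x-\delta)}{2\delta},\qquad \psi''(x)=\frac{E_j'(x+\delta)-E_j'(x-\delta)}{2\delta}.$$
Since $0\le E_j''\le1$ almost everywhere, $\psi''$ takes values in $[0,1]$ and is $1/(2\delta)$-Lipschitz. Put
$$h(x)=\psi'(x)/x=\int_0^1\psi''(ux)\,du,\qquad k=\psi''-h .$$
At a point $xe$ with $x\ge0$ and $\|e\|=1$, the function $\psi(\|\cdot\|)$ has gradient $\psi'(x)e$ and Hessian $h(x)I+k(x)ee^\top$, where $k(0)=0$. The eigenvalues are among $h(x)$ and $\psi''(x)$. For $j=n$, we have $\psi'(x)=x$. This proves (a).

The representation $\psi(x)=\frac12\int_0^1[E_j(x+\delta u)+E_j(x-\delta u)]\,du$, with convexity and $E_j''\le1$, gives (b). Averaging the inequality $|x-E_j'(x)|\le\rho_j$ gives (c).

For (d), $h$ and $k$ are Lipschitz with constants $1/(4\delta)$ and $3/(4\delta)$, and $|k(x)|\le x/(4\delta)$. For unit vectors $e,\bar e$ and $x\ge\bar x>0$,
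$$\|ee^\top-\bar e\bar e^\top\|\le\|e-\bar e\|\le\|xe-\bar x\bar e\|/\bar x .$$
The Hessians at $xe$ and $\bar x\bar e$ thus differ by at most $\frac{5}{4\delta}\|xe-\bar x\bar e\|$.

Finally, $\psi'(x)=\frac12\int_{-1}^1E_j'(x+\delta u)\,du$ is 1-Lipschitz in $\delta$. The formula for $\psi''$ gives $|\partial_\delta\psi''|\le1/\delta$ almost everywhere. Hence both $\psi''$ and $h$ change by at most $(\delta-\delta')/\delta'$, which proves (e). ∎

Let $w_t=z_{t-1}-b_t$. Steps 3 and 7 of Procedure 1 give
$$s_t=w_t+(\Phi_tb_t-r_t)/\beta . \tag{7}$$

**Lemma 2.** *The vectors $z_t,b_t,w_t,s_t,\hat s_t,v_t,a_t$ have norm $\lesssim1$. Moreover,*
$$\|p_t\|\lesssim\varepsilon_t,\qquad \|w_{t+1}-w_t\|\lesssim\tau_t^{-1},\qquad \|H_{t+1}-H_t\|\lesssim\tau_t^{-7/15},$$
*and, for some scalar $k_t$,*
$$s_{t+1}=\gamma s_t+\mu w_t+k_tg_{t+1}+\xi_t,\qquad \|\xi_t\|\lesssim\tau_t^{-1}. \tag{8}$$

*Proof.* By (7),
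$$z_t=\Big(I-\frac{\Phi_t}{\beta\tau_t}\Big)z_{t-1}+\frac1{\tau_t}\Big[\Big(\frac{\Phi_t}\beta-I\Big)w_t+\frac{r_t}\beta\Big].$$
Since $\tau_t\ge\kappa$, the first matrix has norm at most $1-1/\tau_t$. By Lemma 1(c), the bracket has norm at most $Z=(\kappa\lambda\sqrt N+\sqrt d)/\beta$. Induction gives $\|z_t\|\le Z$. The other norm bounds follow from the definitions, Lemma 1(a), and $1/\tau_t\le\varepsilon_t\le1$.

Next, $\|z_t-z_{t-1}\|\lesssim1/\tau_t$, $\delta_t-\delta_{t+1}\le\delta_t/\tau_t$, and $\delta_{t+1}\ge\delta_t/2$. Lemma 1(a),(d),(e) then bound the increments of $b_t$ and $w_t$ by $\lesssim1/\tau_t$. They bound the increment of $H_t$ by $\lesssim1/(\tau_t\delta_t)=\tau_t^{-7/15}$.

Finally, (1) and (7) give (8) with
$$k_t=\mu(g_{t+1}^\top b_t-y_{t+1})/\beta,\qquad \xi_t=w_{t+1}-w_t+\Phi_{t+1}(b_{t+1}-b_t)/\beta .\qquad ∎$$

## Appendix B. A Regret Decomposition and Proof of Theorem 2

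Define the *payment* $Q_t$ and the *gain* $G_t$ by
$$Q_t=\tfrac12\|s_t\|_{H_t}^2-\nu\langle s_t,\hat s_t\rangle_{H_t},\qquad G_t=\|s_t\|_{H_t}^2\|g_t\|_{H_t}^2-\langle s_t,g_t\rangle_{H_t}^2\ge0 .$$

**Lemma 3.** *For every $P\ge1$ and $T\ge1$,*
$$R_T\le\beta\sum_{t=1}^T\Big(\frac{Q_t}{\tau_t}-\varepsilon_tG_t\Big)+K^c .$$

*Proof.* Let $u$ be the minimizer in (3). Comparing it with $0$ gives $\beta U(u)\le\sqrt d\,\|u\|$, so $U(u)\lesssim1$. Put
$$x_t=z_{t-1}-s_t=b_t-(\Phi_tb_t-r_t)/\beta .$$
Expand the quadratic part of $f_t$ around $b_t$. Using A3 at $a_t$ and A2 at $u$ yields
$$\frac{f_t(a_t)-f_t(u)}\beta\le\big[U(a_t)-\langle x_t,a_t\rangle\big]-\big[U(u)-\langle x_t,u\rangle\big]+\frac{\kappa-1}2\|a_t-b_t\|^2. \tag{9}$$

Since $\tau_tz_t=\tau_{t-1}z_{t-1}+x_t$, we have $\sum_{t\le T}x_t=\tau_Tz_T$. Let $V_t=\tau_t\Psi_t(z_t)$ for $t\ge0$. Fenchel's inequality and Lemma 1(b) give
$$-\sum_{t=1}^T\big[U(u)-\langle x_t,u\rangle\big]\le\tau_TE(z_T)+\kappa U(u)\le V_T+\kappa U(u). \tag{10}$$
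Also $V_0\le\kappa N/6$.

Fix $t$, write $z=z_{t-1}$, and drop the other time indices. Since $U=E^*$, $E\ge\Psi-N\delta^2/6$, and $a=\nabla\Psi(z-p)$,
$$U(a)\le\langle z-p,a\rangle-\Psi(z-p)+N\delta^2/6 .$$
By Lemma 1(a), $\Psi(z)\le\Psi(z-p)+\langle a,p\rangle+\frac12\|p\|^2$. Consequently,
$$U(a)-\langle x,a\rangle\le\langle s,a\rangle-\Psi(z)+\tfrac12\|p\|^2+N\delta^2/6. \tag{11}$$
Because $\Psi_t\le\Psi_{t-1}$, Taylor's formula and Lemma 1(d) give
$$V_t-V_{t-1}\le\Psi(z)+\tau\big[\Psi(z-s/\tau)-\Psi(z)\big]\le\Psi(z)-\langle s,b\rangle+\frac{\|s\|_H^2}{2\tau}+\frac{\|s\|^3}{3\delta\tau^2}. \tag{12}$$
Similarly, $\|a-b\|\le\|p\|$ and
$$\langle s,a-b\rangle\le-\langle s,p\rangle_H+\|s\|\|p\|^2/\delta. \tag{13}$$

The expression defining $v$ is unchanged when a multiple of $g$ is added to $\hat s$. We may therefore replace $\hat s$ by $s$ in it, which shows that $\langle s,v\rangle_H=G$. Thus
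$$\frac{\|s\|_H^2}{2\tau}-\langle s,p\rangle_H=\frac Q\tau-\varepsilon G .$$

Sum (9), apply (10), write $V_T=V_0+\sum_t(V_t-V_{t-1})$, and use (11)–(13). Besides $Q_t/\tau_t-\varepsilon_tG_t$, round $t$ contributes at most
$$\frac\kappa2\|p\|^2+\frac{N\delta^2}6+\frac{\|s\|^3}{3\delta\tau^2}+\frac{\|s\|\|p\|^2}\delta\ \lesssim\ \delta^2+\frac{\varepsilon^2}{\delta}=2\tau^{-16/15},$$
by Lemma 2. These terms are summable. ∎

*Proof of Theorem 2.* Here $\nu=1$ and $\hat y_t=0$, so
$$Q_t=\tfrac12\|s_t-\hat s_t\|_{H_t}^2-\tfrac12\|\hat s_t\|_{H_t}^2\le\frac{\mu^2N}{2\beta^2}.$$
Apply Lemma 3 with $G_t\ge0$ and $\sum_{t\le T}1/\tau_t\le\log(T+1)$, and undo the scaling. ∎

## Appendix C. Proof of Theorem 1

For vectors $u,g$, define
$$\|u\wedge g\|^2=\|u\|^2\|g\|^2-\langle u,g\rangle^2=\sum_{i<j}(u_ig_j-u_jg_i)^2 .$$
As a function of $u$, $\|u\wedge g\|$ is a seminorm, and it is unchanged by adding a multiple of $g$. The last expression shows that $\|g_iu-u_ig\|\le\|u\wedge g\|$. Hence, for each coordinate $i$,
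$$\big|\,|g_i|\,\|u\|-|u_i|\,\|g\|\,\big|\le\|u\wedge g\|. \tag{14}$$

The following lemma is the only place where $P\ge2$ is used.

**Lemma 4.** *Let $\gamma,\eta\in(0,1]$, $M\ge1$, and $y_{-2},y_{-1},y_0,y_1\in[-1,1]$. Let $\hat y$ be the guess (5) for $y_0$, with $P\ge2$ and threshold $\eta$. Suppose that $s,s',w,g,g',g''$ have norm at most $M$, that $w_1=w_2=0$, and that*
$$(g_1,g_2)=(y_{-1},y_{-2}),\qquad (g'_1,g'_2)=(y_0,y_{-1}),\qquad (g''_1,g''_2)=(y_1,y_0).$$
*If*
$$\max\big\{\|s\wedge g\|,\ \|(\gamma s+w)\wedge g'\|,\ \|s'\wedge g'\|,\ \|(\gamma s'+w)\wedge g''\|\big\}\le\omega,$$
*then*
$$|y_0-\hat y|\,\|s\|\,\|g\|\le\frac{8M^2}\gamma\Big(\eta^{1/2}+\frac\omega{\eta^3}\Big).$$

*Proof.* Put $Y=\max(|g_1|,|g_2|)$, $Y'=\max(|g'_1|,|g'_2|)$, and
$$D=g'_1g_2-g'_2g_1=y_0y_{-2}-y_{-1}^2 .$$
Then $|D|\le2YY'\le2$.

*Step 1: consequences of two rounds.* For $i=1,2$,
$$Ds_i=g'_i(s_1g_2-s_2g_1)-g_i(s_1g'_2-s_2g'_1).$$
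The first parenthesis has magnitude at most $\omega$. Since $w_1=w_2=0$, the second has magnitude at most $\omega/\gamma$. Thus $|Ds_i|\le2\omega/\gamma$. Applying (14) to $(s,g)$ and to $(\gamma s+w,g')$ gives
$$Y|D|\,\|s\|\le4M\omega/\gamma,\qquad Y'|D|\,\|\gamma s+w\|\le4M\omega. \tag{15}$$
As $|D|\le2\min(Y,Y')$, it follows that $D^2\|w\|\le16M\omega$. The same argument for $(s',g',g'')$ gives
$$(y_1y_{-1}-y_0^2)^2\,\|w\|\le16M\omega. \tag{16}$$

*Step 2: the case $Y\ge\eta$.* We claim that $|D|\ge Y^2|y_0-\hat y|/2$.

If $|y_{-2}|\ge y_{-1}^2$, there is no clipping. Then $|D|=|y_{-2}|\,|y_0-\hat y|$ and $|y_{-2}|\ge Y^2$, which proves the claim.

Otherwise, $Y=|y_{-1}|$, $\hat y=\pm1$, and $y_{-2}=\hat y\,|y_{-2}|$. With $q=y_0\hat y\in[-1,1]$, we have $|y_0-\hat y|=1-q$ and
$$-D=Y^2-|y_{-2}|\,q\ge Y^2(1-[q]_+)\ge Y^2(1-q)/2 .$$

The claim and (15) give $|y_0-\hat y|\,\|s\|\,\|g\|\le8M^2\omega/(\gamma\eta^3)$.

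*Step 3: the case $Y<\eta$.* Now $\hat y=0$. Write $\Delta=\eta^{1/2}+\omega/\eta^3$. By (14),
$$|s_1|\,\|g\|\le\omega+M\eta,\qquad |y_0|\,\|\gamma s+w\|\le\omega+M|s_1| .$$
Therefore
$$|y_0|\,\|\gamma s+w\|\,\|g\|\le2M\omega+M^2\eta\le2M^2\Delta. \tag{17}$$
Next, $y_0^2\le|y_1y_{-1}-y_0^2|+\eta$, so (16) gives $y_0^4\|w\|\le32M\omega+2M\eta^2$. Multiplying by $\|w\|^3\le M^3$ and taking fourth roots,
$$|y_0|\,\|w\|\le3M(\omega+\eta^2)^{1/4}\le3M\big(\eta^{1/2}+\omega\eta^{-3/2}\big)\le3M\Delta .$$
Together with (17), this gives $\gamma|y_0|\,\|s\|\,\|g\|\le5M^2\Delta$. ∎

*Proof of Theorem 1.* Since $\nu=1/2$,
$$Q_t=\tfrac12\langle s_t,s_t-\hat s_t\rangle_{H_t}=\frac\mu{2\beta}(\hat y_t-y_t)\langle s_t,g_t\rangle_{H_t}. \tag{18}$$

Fix $t\le T-2$ and let $S=H_t^{1/2}$. Order the coordinates so that the first two are lags 1 and 2 of block $n$. Apply Lemma 4 with $\eta=\eta_t$ and
$$(s,s',w)=(Ss_t,\ Ss_{t+1},\ \mu Sw_t),\qquad (g,g',g'')=(Sg_t,\ Sg_{t+1},\ Sg_{t+2}).$$
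By Lemma 1(a),(c), $S$ leaves block $n$ unchanged, and that block of $w_t$ is zero. The coordinate hypotheses therefore hold. Lemma 2 allows $M\lesssim1$.

It remains to bound $\omega$. For $0\preceq H,H'\preceq I$, the expression $\|u\|_H^2\|g\|_H^2-\langle u,g\rangle_H^2$ changes by at most $4\|u\|^2\|g\|^2\|H-H'\|$ when $H$ is replaced by $H'$. Lemma 2 thus gives
$$\|Ss_{t+i}\wedge Sg_{t+i}\|^2\lesssim G_{t+i}+\tau_t^{-7/15},\qquad i=0,1,2 .$$
By (8) and Lemma 2, for $i=1,2$ the vector $\gamma s_{t+i-1}+\mu w_t$ differs from $s_{t+i}$ by a multiple of $g_{t+i}$ plus a vector of norm $\lesssim1/\tau_t$. Hence the hypothesis of Lemma 4 holds with
$$\omega^2\lesssim X_t:=G_t+G_{t+1}+G_{t+2}+\tau_t^{-7/15}.$$

Lemma 4, (18), and the Cauchy–Schwarz inequality now give $Q_t\le C(\eta_t^{1/2}+\eta_t^{-3}\sqrt{X_t})$ for a constant $C\lesssim1$ independent of $t$. By the arithmetic–geometric mean inequality,
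$$\frac{Q_t}{\tau_t}\le\frac{\varepsilon_{t+2}}3X_t+\frac{C\eta_t^{1/2}}{\tau_t}+\frac{3C^2}{4\varepsilon_{t+2}\tau_t^2\eta_t^6}.$$
Since $\varepsilon_t$ is decreasing and $G_t\ge0$,
$$\sum_{t=1}^{T-2}\frac{\varepsilon_{t+2}}3(G_t+G_{t+1}+G_{t+2})\le\sum_{t=1}^T\varepsilon_tG_t .$$
The last two rounds satisfy $Q_t/\tau_t\lesssim1$ by Lemma 2. Therefore
$$\sum_{t=1}^T\Big(\frac{Q_t}{\tau_t}-\varepsilon_tG_t\Big)\lesssim1+\sum_{t\ge1}\big(\tau_t^{-19/15}+\tau_t^{-71/70}+\tau_t^{-36/35}\big)\lesssim1 .$$
Lemma 3 completes the proof. ∎

## Appendix D. Proof of Theorem 3

Take $n=1$. The series $y_t=y_1[t]$ constructed below satisfies $1/22\le|y_t|\le1$. Put
$$\varphi_t=(\Phi_t)_{11}\in[1/484,\,1],\qquad m_t=(r_t)_1/\varphi_t,\qquad F_t(\theta)=f_t(\theta,0,\dots,0).$$
Up to a constant, $F_t(\theta)=\frac12\varphi_t(\theta-m_t)^2$.

*Step 1: the other nodes.* Let $\iota=\min(1,\lambda)/485$. For $j\ge2$, set $y_j[t]=\iota$ if $t\equiv j-1\pmod N$, and $y_j[t]=0$ otherwise. Then A1 holds, and A3 holds with $L=N$.

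After reordering, any $N$ consecutive regressors form a triangular matrix whose inverse has entries of magnitude at most $22/\iota$. Their outer products therefore sum to at least $\chi I$, where $\chi=(\iota/(22N))^2$. Thus $\Phi_t\succeq\gamma^NI$ for $t\le N$, and
$$\Phi_t\succeq\gamma^N\Phi_{t-N}+\mu\gamma^{N-1}\chi I\qquad(t>N).$$
Since $\gamma^N+N\mu\ge1$, induction gives A2 with $\beta=\gamma^N\chi/N$. If $\gamma\ge1/2$, one may use $2^{-N}\chi/N$. If $N=1$, one may use $1/484$.

*Step 2: reduction to one coordinate.* Given the output $a_t$, define $\theta_t=(\Phi_ta_t)_1/\varphi_t$, which does not depend on $y_t$. Cauchy–Schwarz gives $a_t^\top\Phi_ta_t\ge\varphi_t\theta_t^2$. Also,
$$r_t^\top a_t=(r_t)_1\theta_t+\sum_{j\ge2}\big[(r_t)_j-m_t(\Phi_t)_{1j}\big](a_t)_j .$$
Each bracket has magnitude at most $\iota+484\iota\le\lambda$. Hence $f_t(a_t)\ge F_t(\theta_t)$, and for every $\theta$,
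$$R_T\ge\sum_{t=1}^T\big[F_t(\theta_t)-F_t(\theta)\big]. \tag{19}$$

*Step 3: two admissible continuations.* Let $e_t=\varphi_t(m_t-\frac12)$. By (1),
$$e_t=\mu y_{t-1}(y_t-\bar y_t),\qquad \bar y_t=\frac{y_{t-1}}2-\frac{\gamma e_{t-1}}{\mu y_{t-1}} .$$
We maintain the invariant
$$1/22\le|y_t|\le1,\qquad \gamma|e_t|\le\mu y_t^2/4. \tag{20}$$

Initially keep $y_t=1$, so that $e_t=\frac12-\gamma^t$. Let $t_0\ge0$ be the first time with $\gamma e_t\ge-\mu/4$. Either $t_0=0$ and $e_0<0$, or $e_{t_0}=\gamma e_{t_0-1}+\mu/2<\mu/4$. In both cases, (20) holds at $t_0$.

Suppose (20) holds at $t-1$. Then $\bar y_t/y_{t-1}\in[1/4,3/4]$. Define two candidates for $y_t$ as follows.

- If $|y_{t-1}|\le1/5$, take $y_t=\pm5y_{t-1}$. Then $4.25\,\mu y_{t-1}^2\le|e_t|\le5.75\,\mu y_{t-1}^2=0.23\,\mu y_t^2$.
- If $|y_{t-1}|>1/5$, take $y_t=(1\pm\frac1{20})\bar y_t$. Then $0.0475\le|y_t|\le1$ and $|e_t|=\mu|y_{t-1}\bar y_t|/20\le\mu\bar y_t^2/5\le\mu y_t^2/4$.

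In either case, both candidates preserve (20). They give values of $e_t$ with opposite signs and magnitudes at least $\mu/2000$. With $h=\mu/4000$, the two possible values of $m_t$ therefore satisfy
$$m_t^-\le\tfrac12-2h,\qquad m_t^+\ge\tfrac12+2h .$$

*Step 4: a random choice of continuation.* Draw $\theta$ from the density $h^{-1}\cos^2\big(\pi(\theta-\frac12)/(2h)\big)$ on $[\frac12-h,\frac12+h]$. Its Fisher information is $\pi^2/h^2$. For $t>t_0$, select the candidate giving $m_t^+$ with probability $(\theta-m_t^-)/(m_t^+-m_t^-)$. Then $\mathbb E[m_t\mid\theta,\text{past}]=\theta$, so
$$\mathbb E\big[F_t(\theta_t)-F_t(\theta)\big]=\tfrac12\,\mathbb E\big[\varphi_t(\theta_t-\theta)^2\big]\ge\tfrac1{968}\,\mathbb E(\theta_t-\theta)^2 .$$

Given the past, the candidates do not depend on $\theta$. Each draw has conditional Fisher information
$$\frac1{(\theta-m_t^-)(m_t^+-\theta)}\le\frac1{h^2},$$
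so the draws before time $t$ have total information at most $t/h^2$.

We use the van Trees inequality [21]. For a smooth positive likelihood on a finite sample space, and a smooth prior vanishing at the ends of its interval, every estimator has mean square error at least $1/(\mathcal I+\mathcal J)$. Here $\mathcal I$ is the average information of the data and $\mathcal J$ is that of the prior. It gives $\mathbb E(\theta_t-\theta)^2\ge h^2/(t+10)$.

For $t\le t_0$, we have $\varphi_t=1$ and $m_t\in[0,1]$, so each summand in (19) is at least $-1/2$. Altogether,
$$\mathbb E R_T\ge\frac{\mu^2}{968\cdot4000^2}\sum_{t=t_0+1}^T\frac1{t+10}-\frac{t_0}2 .$$
The time $t_0$ depends only on $\gamma$. For a randomized algorithm, apply the argument conditionally on its random seed. Some data sequence attains at least the average, which proves the theorem. ∎

## Appendix E. Proof of Corollary 1

Run Procedure 1 and TIRSO in parallel. The TIRSO iterates start at zero and are obtained by group soft-thresholding $a'_t-\alpha(\Phi_ta'_t-r_t)$. Hence
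$$\|a'_{t+1}\|\le(1-\alpha\beta)\|a'_t\|+\alpha\sqrt d ,$$
which gives $\|a'_t\|\le\sqrt d/\beta$. By Lemma 2, both sequences lie in a ball of radius $\lesssim1$. On this ball, every $f_t$ is $\beta$-strongly convex and $\Lambda$-Lipschitz, where we can take $1\le\Lambda\lesssim1$. Therefore $e^{-\zeta f_t}$ is concave there for $\zeta=\beta/\Lambda^2$.

Give each sequence a weight equal to the exponential of $-\zeta$ times its past cumulative loss, and output the weighted average $\bar a_t$. By concavity, $e^{-\zeta f_t(\bar a_t)}$ is at least the ratio of the total weight after round $t$ to the total weight before it. Multiplying over $t$ gives
$$\sum_{t=1}^Tf_t(\bar a_t)\le\min\Big\{\sum_{t=1}^Tf_t(a_t),\ \sum_{t=1}^Tf_t(a'_t)\Big\}+\frac{\log2}{\zeta}.$$
Since $1/\zeta\lesssim1$, both regret claims follow. Evaluating the two losses costs $O(d^2)$ operations per node and sample. ∎
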